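# Cheaper by the Dozen: On the Cost of Replacing Quadratic Neurons by Conventional Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic neuron multiplies two numbers exactly, whereas a conventional ReLU network needs $\Theta(\log(1/\epsilon))$ parameters to do so with error $\epsilon$. Arguments for the parametric efficiency of quadratic networks charge this price once per multiplication. We show that the price can be shared. For every $\gamma>0$, a ReLU network multiplies one real input by $k$ others with $O(\log(1/\epsilon)+k\log^\gamma(1/\epsilon))$ parameters. Consequently, as $\epsilon\to0$, every quadratic network with $d$ inputs and depth $L$ can be replaced by a ReLU network with $O(dL\log(1/\epsilon))$ parameters, whatever its width. For fixed depth this is optimal whenever the Hessian is nonsingular somewhere. We also prove bounds valid at every accuracy, which are nearly optimal for one hidden layer. Finally, ReLU networks with $W$ parameters approximate univariate analytic functions with error $\exp(-cW/\log W)$, improving the standard rate $\exp(-c\sqrt W)$. On this class, quadratic neurons save at most a factor $O(\log\log(1/\epsilon))$.

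## 1 Introduction

Biological neurons come in many types, while most artificial networks use only one: an inner product followed by an activation. This contrast has motivated richer artificial neurons. A prominent example is the *quadratic neuron* [2], which applies the activation to a quadratic function of its inputs.

Fan *et al.* [1] asked whether the success of quadratic networks reflects a real gain in expressive power per parameter. Their results for Sobolev spaces and manifolds rest on one comparison. A product costs a quadratic network $O(1)$ parameters, and it costs Yarotsky's ReLU construction [3] $O(\log(1/\epsilon))$ parameters. Replacing the products one at a time therefore inflates the whole network by a factor $\log(1/\epsilon)$. The same accounting is standard throughout ReLU approximation theory.

For one product the logarithm is necessary. But a network contains many products, and nothing forces a competitor to imitate them separately. This leaves a basic question: *Does every quadratic neuron earn its own factor of $\log(1/\epsilon)$, or can a conventional network pay once for many of them?*

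One might expect the former. The products $xy_1,\dots,xy_k$, each to $n$ binary places, carry about $kn$ bits, so a Boolean circuit for them has size $\Omega(kn)$. We show that a ReLU network needs only about $k+n$ parameters. It never digitizes the $y_j$. Instead, it mixes them linearly, multiplies each mixture by a short integer derived from $x$, and unmixes the results. Our contributions are threefold:

- We construct a nearly optimal ReLU network for products with a common factor (Theorem 1).
- We show that, at high accuracy, the cost of replacing a quadratic network is governed by its input dimension and depth, and is independent of its width (Theorem 2). At every fixed depth, the overhead per parameter is a power of $\log(1/\epsilon)$ strictly below one (Theorem 3).
- We nearly close the gap between the two kinds of networks on univariate analytic functions (Theorem 4), even when skip connections are forbidden (Theorem 5).

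## 2 Related Works

**Quadratic and multiplicative networks.** Advantages of multiplicative neurons have been studied in [1], [6], [8], and deep polynomial architectures were developed in [7]. The exponential separation in [6] restricts the depth of the conventional competitor. Here its depth is unrestricted, as in the Sobolev and manifold comparisons of [1].

**Multiplication in ReLU networks.** Product networks of size logarithmic or polylogarithmic in $1/\epsilon$ appear in [3]–[5]. Simulations of larger computations replace one gate at a time [5], [9], as does the recent compilation theorem of Kratsios *et al.* [10]. For finite smoothness, better bounds than those of [3] are known [11], [12]. Those constructions exploit locality, so that only boundedly many products matter at each input. Our results apply when all products matter at once.

**Analytic functions.** In one variable, the standard bounds are $O(\log^2(1/\epsilon))$ parameters for ReLU networks [13], [14], and $O(\log(1/\epsilon))$ for networks that multiply exactly [14]. Depth–width trade-offs are studied in [15]. The exponential rate in [16] uses modules with doubly exponential convergence, which ReLU product networks cannot have (Lemma 2). With skip connections, combining [3] with the Paterson–Stockmeyer scheme [17] gives $O(\log^{3/2}(1/\epsilon))$. We know of no better earlier bound for ReLU networks.

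**Borrowed tools.** We use Toom's multiplication by evaluation and interpolation [18], and the idea of Bini *et al.* [19] of suppressing unwanted terms with a small parameter. We also use bit extraction [20], multiplication of a real number by extracted bits [4], [5], the median of shifted copies [12], and Estrin's scheme [21]. Lemma 3 is a bounded-domain version of a result of Henriksen and Isbell [22]. Our lower bounds are standard counting arguments. The new ingredient is the use of a single polynomial product to carry many independent real products.

## 3 Theory of Efficiency

### 3.1 Preliminaries

Let $\sigma(t)=\max\{t,0\}$. A network is a directed acyclic graph in which each hidden neuron reads a vector $\mathbf z$ of inputs and earlier neurons. A *conventional* neuron outputs $\sigma(\mathbf w^\top\mathbf z+b)$. A *quadratic* neuron outputs $\sigma(q(\mathbf z))$, where

$$q(\mathbf z)=(\mathbf w_1^\top\mathbf z+b_1)(\mathbf w_2^\top\mathbf z+b_2)+\mathbf w_3^\top(\mathbf z\odot\mathbf z)+b_3. \tag{1}$$

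The outputs of the network are affine in its inputs and neurons. Its *size* is the number of nonzero weights and biases. Its *depth* is the largest number of hidden neurons on a path.

As in [3], skip connections are allowed. They are removed in Section 3.6. Since $t=\sigma(t)-\sigma(-t)$, we may also use linear nodes, at a constant-factor cost.

Throughout, logarithms are to base two, $0<\epsilon\le1/2$, and

$$\lambda=\log(1/\epsilon).$$

**Definition 1 (Conventional cost).** For $F:[-1,1]^d\to\mathbb R^k$, let $\mathcal C(F,\epsilon)$ be the least size of a conventional network that approximates every component of $F$ uniformly within $\epsilon$.

**Lemma 1.** *For each $n\ge1$, conventional networks of size and depth $O(n)$, with integer parameters of $O(n)$ bits, compute exactly:*

1. *the binary digits of $\lfloor v\rfloor$, for every $v\in[0,2^n)$ with fractional part at most $3/4$;*
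2. *the product $Xu$, for every integer $0\le X<2^n$ and every real $u\in[-1,1]$.*

*Proof.* The function $\theta(u)=\sigma(4u+1)-\sigma(4u)$ equals $1$ for $u\ge0$ and $0$ for $u\le-1/4$. Put $v_n=v$ and, for $i=n-1,\dots,0$,

$$\beta_i=\theta(v_{i+1}-2^i),\qquad v_i=v_{i+1}-2^i\beta_i. \tag{2}$$

By induction, $v_i$ lies in $[0,2^i)$ and has the same fractional part as $v$, so the argument of $\theta$ never lies in $(-1/4,0)$. Hence the $\beta_i$ are the required digits. For the second claim, extract the digits of $X$ and use $\beta u=\sigma(u+\beta-1)-\sigma(-u+\beta-1)$ for $\beta\in\{0,1\}$. ∎

The cost in the second claim depends only on the length of $X$. The real operand is treated exactly.

**Lemma 2.** *Let $g$ be a polynomial in $d$ variables with $\det\nabla^2g\not\equiv0$, and let $\Omega$ be an open ball. A conventional network within $\epsilon$ of $g$ on $\Omega$ has at least $\frac d2\lambda-O_{g,\Omega}(1)$ hidden neurons. The same bound holds for its size.*

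*Proof.* Shrink $\Omega$ so that $|\det\nabla^2g|$ is bounded away from zero. The activation patterns of $U$ neurons divide $\Omega$ into at most $2^U$ convex cells, on each of which the network is affine.

By John's theorem [25], the closure of a cell of positive volume contains an ellipsoid $\{\mathbf c+A\mathbf u:\|\mathbf u\|\le1\}$ with at least $d^{-d}$ of its volume. On the unit ball, $g(\mathbf c+A\mathbf u)$ is within $\epsilon$ of an affine function. Norms on polynomials of bounded degree are equivalent, so

$$\|A^\top\nabla^2g(\mathbf c)A\|=O(\epsilon).$$

Taking determinants gives $|\det A|=O(\epsilon^{d/2})$. Thus each cell has volume $O(\epsilon^{d/2})$, and $2^U\ge c\,\epsilon^{-d/2}$. Neurons with no nonzero parameter can be deleted, which gives the size bound. ∎

### 3.2 Efficiency: Products with a Common Factor

**Theorem 1.** *For every $\gamma>0$ there is a constant $C_\gamma$ such that, for all $k$ and $\epsilon$, the map*

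$$(x,y_1,\dots,y_k)\mapsto(xy_1,\dots,xy_k)$$

*is approximated within $\epsilon$ on $[-1,1]^{k+1}$ by a conventional network of size at most*

$$C_\gamma(\lambda+k\lambda^\gamma).$$

*All its parameters are rationals whose numerators and denominators have at most $C_\gamma\lambda$ bits. Conversely, size $\Omega(\lambda+k)$ is necessary.*

**Sketch of the proof.** Consider two products and an $n$-bit integer $X=X_0+X_1\tau$, where $\tau=2^{n/2}$. We have

$$(X_0+X_1t)\bigl(\delta y_0+y_1(t-\tau)\bigr)=\delta Xy_0+(Xy_1+\delta X_1y_0)(t-\tau)+X_1y_1(t-\tau)^2.$$

For small $\delta$, the first two coefficients reveal $Xy_0$ and $Xy_1$. They are fixed linear combinations of the values at $t=0,1,2$. Each value is a real number times an integer of about $n/2$ bits, so two products cost about $3n/2$ bits instead of $2n$. A polynomial in several variables carries $n^{1-\gamma}$ products for $O(n)$ bits.

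*Proof.* Constants in the construction may depend on $\gamma$. Fix an integer $m\ge1$ with $2/(m+2)\le\gamma$, and set

$$n=\max\{\lceil\lambda\rceil+3,\ m2^{m+2}\},\qquad r=\lfloor(n/m)^{1/(m+2)}\rfloor\ge2,$$

$$K=r^m,\qquad M=mr,\qquad \ell=\lceil n/K\rceil,\qquad \delta=2^{-4n}.$$

Then $n=O(\lambda)$ and

$$KMr\le n,\qquad \ell K\le2n,\qquad \ell=O(\lambda^\gamma),\qquad (2r)^M\le2^{Mr}\le2^\ell. \tag{3}$$

In Steps 1–3 we multiply an integer $0\le X<2^n$ by $K$ numbers $y_\alpha\in[-1,1]$, indexed by $\alpha\in I=\{0,\dots,r-1\}^m$.

**Step 1: Encode all products in one polynomial product.** Let $\langle\alpha\rangle=\sum_i\alpha_ir^{i-1}$, and write $X$ in base $2^\ell$:

$$X=\sum_{\alpha\in I}X_\alpha2^{\ell\langle\alpha\rangle},\qquad 0\le X_\alpha<2^\ell.$$

Put $\tau_i=2^{\ell r^{i-1}}$, and define polynomials in $\mathbf t=(t_1,\dots,t_m)$ by

$$D(\mathbf t)=\sum_{\alpha\in I}X_\alpha\mathbf t^\alpha,\qquad P(\mathbf t)=\sum_{\alpha\in I}\delta^{M-|\alpha|}y_\alpha(\mathbf t-\boldsymbol\tau)^\alpha.$$

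Expand $D=\sum_{\beta\in I}D_\beta(\mathbf t-\boldsymbol\tau)^\beta$. Then $D_0=D(\boldsymbol\tau)=X$, and every $D_\beta$ is nonnegative. Since $\tau_i+1\le2\tau_i$,

$$\sum_\beta D_\beta=D(\boldsymbol\tau+\mathbf 1)\le2^MX\le2^{2n}.$$

For $\alpha\in I$, let $c_\alpha$ be the coefficient of $(\mathbf t-\boldsymbol\tau)^\alpha$ in $DP$. Then

$$\delta^{|\alpha|-M}c_\alpha=Xy_\alpha+\sum_{0\ne\beta\le\alpha}\delta^{|\beta|}D_\beta\,y_{\alpha-\beta},$$

and therefore

$$\bigl|\delta^{|\alpha|-M}c_\alpha-Xy_\alpha\bigr|\le\delta2^{2n}=2^{-2n}. \tag{4}$$

**Step 2: Compute $DP$ exactly with short multipliers.** The polynomial $DP$ has degree at most $2r-2$ in each variable. It is thus determined by its values on the grid $G=\{0,\dots,2r-2\}^m$.

For $\mathbf g\in G$, the value $D(\mathbf g)$ is a nonnegative integer, and by (3),

$$D(\mathbf g)<2^\ell\prod_{i=1}^m\sum_{a<r}g_i^a\le2^\ell(2r)^M\le2^{2\ell}.$$

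Moreover, $|\alpha|<M$, $|g_i-\tau_i|\le2r\tau_i$ and $\boldsymbol\tau^\alpha\le2^{2n}$. Hence

$$|P(\mathbf g)|\le\delta K(2r)^M2^{2n}\le1.$$

By Lemma 1, the product $D(\mathbf g)P(\mathbf g)$ is computed *exactly* from its two factors with $O(\ell)$ parameters. All grid points together cost $O(2^mK\ell)=O(n)$.

**Step 3: Count the remaining parameters.** The digits $X_\alpha$ cost $O(n)$ by Lemma 1. Each scaling by $\delta^{\pm(M-|\alpha|)}$ is a chain of at most $M$ linear nodes with weight $\delta^{\pm1}$. These chains cost $O(KM)=O(n)$.

Three fixed linear maps remain:

- evaluation of $D$ on $G$, from its digits;
- evaluation of $P$ on $G$, from its scaled coefficients;
- recovery of the $c_\alpha$, from the values of $DP$ on $G$.

Each map is a tensor product of $m$ matrices with at most $2r$ rows and columns. Applying these matrices along one axis at a time uses at most $m\cdot2r\cdot(2r)^m=O(KM)$ weights. Thus one block of $K$ products has size $O(n)$.

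The matrix entries are the numbers $g^a$ and $(g-\tau_i)^a$ with $a<r$, and the Taylor coefficients at $\tau_i$ of the Lagrange polynomials for $\{0,\dots,2r-2\}$. The latter have denominators at most $(2r)!$ and numerators at most $(4r\tau_i)^{2r}$ in absolute value. Since $\tau_i^r\le2^{2n}$ and $(2r)^r\le2^n$, all entries have $O(n)$ bits.

**Step 4: Pass to a real multiplier.** Split $y_1,\dots,y_k$ into $\lceil k/K\rceil$ blocks, padding with zeros. For $j=0,1,2$, put

$$v^{(j)}=2^{n-2}(x+1)+j/3\in[0,2^n).$$

At least two of these numbers have fractional part at most $3/4$. Call them good. Run three copies of the construction, with the $j$-th extracting its digits from $v^{(j)}$.

A good copy works with $X=\lfloor v^{(j)}\rfloor$, which satisfies $|2^{2-n}X-1-x|\le2^{2-n}$. Multiply its approximation of $Xy_i$ by $2^{2-n}$ and subtract $y_i$. By (4), the result is within $2^{3-n}\le\epsilon$ of $xy_i$.

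Output the coordinatewise median of the three copies. It lies between the two good values, whatever the third copy returns, and it costs $O(k)$ parameters. The total size is $O((1+k/K)n)=O(\lambda+k\lambda^\gamma)$.

For the converse, each of the $k$ outputs needs a nonzero parameter, and Lemma 2 applies to $xy_1$ after the other inputs are fixed. ∎

To apply Theorem 1, we describe computations in a way that records shared factors.

**Definition 2 (Program).** A *program* starts from $\mathbf x\in[-1,1]^d$ and creates new variables by three kinds of instruction: an affine combination, an application of $\sigma$, or a *batch*

$$(u;v_1,\dots,v_k)\mapsto(uv_1,\dots,uv_k).$$

We call $u$ the *multiplier* and $k$ the *length* of the batch. Inputs have depth zero. An instruction and its results have depth one more than the largest depth it reads.

**Proposition 1.** *Let a program of depth $\Delta$ compute $F$ using $R$ batches of total length $S$. Let $A$ count its affine terms and applications of $\sigma$. Suppose that $\Lambda\ge1$ bounds the absolute value of every variable, and the sum of the absolute coefficients of every affine instruction. Then*

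$$\mathcal C(F,\epsilon)=O_\gamma(A+RN+SN^\gamma),\qquad N=\lambda+(\Delta+2)\log(4\Lambda).$$

*Proof.* Replace each batch by the network of Theorem 1 with accuracy $2^{-N}$, rescaled to arguments in $[-2\Lambda,2\Lambda]$. Its error is at most $\eta=4\Lambda^22^{-N}\le\epsilon(4\Lambda)^{-\Delta}$.

If the arguments of an instruction have error at most $e\le1$, they lie in $[-2\Lambda,2\Lambda]$, and its results have error at most $3\Lambda e+\eta$. By induction, the error at depth $j$ is at most $(4\Lambda)^j\eta\le\epsilon$. Summing the sizes proves the claim. ∎

### 3.3 Efficiency: Arbitrary Networks at High Accuracy

The products in a quadratic network have no apparent common factors. We create common factors by moving multiplications inside the activations. If $|h|\le Y$, then $h+Y\ge0$, so

$$\sigma(g)\,h=\sigma\bigl(g\,(h+Y)\bigr)-Y\sigma(g). \tag{5}$$

**Lemma 3.** *On $[-1,1]^d$, every quadratic network of depth $L$ equals a conventional network applied to the monomials of degree at most $2^L$.*

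*Proof.* Let $\mathcal G_j$ be the smallest vector space of functions on the cube that contains the polynomials of degree at most $j$ and is closed under $\sigma$. Its members are bounded, and each is a conventional network applied to monomials of degree at most $j$.

We claim that $\mathcal G_i\mathcal G_j\subset\mathcal G_{i+j}$. For bounded $h$, the set

$$V_h=\{g\in\mathcal G_{i+j}:gh\in\mathcal G_{i+j}\}$$

is a vector space, and it is closed under $\sigma$ by (5). If $h$ is a polynomial of degree at most $j$, then $V_h$ contains the polynomials of degree at most $i$, and hence contains $\mathcal G_i$. It follows that, for $h\in\mathcal G_i$, the space $V_h$ contains the polynomials of degree at most $j$, and hence contains $\mathcal G_j$. This proves the claim.

By (1) and induction, every output of the network lies in $\mathcal G_{2^L}$. ∎

**Theorem 2.** *There is an absolute constant $C$ such that every quadratic network $F$ with $d$ inputs and depth $L\ge1$ satisfies*

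$$\mathcal C(F,\epsilon)\le C\,dL\,\lambda+O_F(\sqrt\lambda),$$

*whatever its width, weights and number of outputs. If some output agrees on an open ball in the cube with a polynomial whose Hessian is nonsingular, then*

$$\mathcal C(F,\epsilon)\ge\tfrac d2\lambda-O_F(1).$$

*Proof.* Start with the list consisting of the monomial $1$. For each $i=1,\dots,d$ and $a=0,\dots,L$, use one batch with multiplier $x_i^{2^a}$. It computes the square of the multiplier, and the products of the multiplier with the current list. Append the latter products to the list.

After $d(L+1)$ batches, the list contains every monomial with exponents below $2^{L+1}$. By Lemma 3, no further batch is needed to compute $F$. Apply Proposition 1 with $\gamma=1/2$, noting that $A,S,\Delta,\Lambda$ do not depend on $\epsilon$. The lower bound is Lemma 2. ∎

For quadratic maps, the cost is determined up to absolute constants by a single invariant.

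**Corollary 1.** *Let $Q:[-1,1]^d\to\mathbb R^k$ have components of degree at most two. Let $s$ be the largest rank of a linear combination of their Hessians. Then*

$$\tfrac s2\lambda-O_Q(1)\le\mathcal C(Q,\epsilon)\le Cs\lambda+O_Q(\sqrt\lambda).$$

*Proof.* Choose linear coordinates $\mathbf u$ in which a combination of rank $s$ is $H_0=\operatorname{diag}(E,0)$, with $E$ invertible. For the lower bound, apply Lemma 2 to this combination of the outputs, restricted to the first $s$ coordinates.

Let $H$ be the Hessian of any component, written in the same block form. Since $H_0+tH$ has rank at most $s$, its Schur complement

$$tH_{22}-t^2H_{21}(E+tH_{11})^{-1}H_{12}$$

vanishes for small $t$. Hence $H_{22}=0$. Every component is therefore an affine function plus $\sum_{i\le s}u_i\cdot(\text{a linear form})$. This is a program with $s$ batches, and Proposition 1 applies. ∎

**Remark 1.** Gate-by-gate replacement makes the coefficient of $\lambda$ proportional to the number of products. Theorem 2 shows that widening a quadratic network cannot raise this coefficient beyond $O(dL)$. For example, the quadratic discriminants of any fixed number of Gaussian classes cost, at high accuracy, only an absolute constant times as much as the single function $\|\mathbf x\|^2$.

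### 3.4 Efficiency: Fixed Depth at Every Accuracy

The remainder in Theorem 2 depends on $F$. The next bound is uniform, so it also covers networks that grow as $\epsilon$ decreases.

**Theorem 3.** *Let $F$ be a quadratic network with $d$ inputs, size $W\ge1$, depth $L\ge1$, and parameters bounded in absolute value by $B\ge1$. Put $N=\log(WB/\epsilon)$. For every $\gamma>0$,*

$$\mathcal C(F,\epsilon)\le C_{L,\gamma}\bigl(dN+WN^{1-1/L+\gamma}\bigr).$$

*In particular, one hidden layer costs $O_\gamma(dN+WN^\gamma)$.*

**Sketch of the proof.** Only the inputs and the neurons with many parameters serve as multipliers. There are few such neurons. Multiplication by any other neuron is expanded recursively using (5), and this expansion has little branching.

*Proof.* Let $z_v$ be the value of node $v$. Its *level* is the largest number of hidden neurons on a path ending at $v$. For a neuron $v$, let $p_v$ be its number of nonzero parameters. We may assume $p_v\ge1$.

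Put $\kappa=N^{1/L}\ge1$. Call a node an *anchor* if it is an input or a neuron with $p_v>\kappa$. There are at most $d+W/\kappa$ anchors.

**Step 1: Multiply by a node.** Suppose $z_v$ and the values of all its ancestors have been computed. For a program variable $y$, we define a procedure $\mathrm{Mul}(v,y)$ that returns $z_vy$.

If $v$ is an anchor, it performs one product with multiplier $z_v$. Otherwise, let $Y$ be the maximum of $|y|$ on the cube. Using the parameters of $v$, compute

$$\begin{aligned}
y'&=y+Y,\\
y''&=\sum_u w_{2u}\mathrm{Mul}(u,y')+b_2y',\\
y'''&=\sum_u w_{1u}\mathrm{Mul}(u,y'')+b_1y''+\sum_u w_{3u}\mathrm{Mul}\bigl(u,\mathrm{Mul}(u,y')\bigr)+b_3y',
\end{aligned}$$

where the sums run over nonzero weights. Then $y'''=q(\mathbf z)y'$, with $q$ as in (1). By (5), the procedure can return $\sigma(y''')-Yz_v$.

A non-anchor makes at most $2p_v\le2\kappa$ calls to nodes of lower level and uses $O(p_v)$ further affine terms. Hence a call at level $j$ uses $O_j(\kappa^j)$ products, affine terms and activations. At most two of the immediate recursive calls are in sequence, so the added depth is $O_j(1)$.

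**Step 2: Evaluate the network.** Proceed level by level. For each neuron $v$, whether an anchor or not, compute $a=\mathbf w_2^\top\mathbf z+b_2$ and

$$z_v=\sigma\Bigl(\sum_u w_{1u}\mathrm{Mul}(u,a)+b_1a+\sum_u w_{3u}\mathrm{Mul}(u,z_u)+b_3\Bigr).$$

This makes at most $p_v$ calls, each at level at most $L-1$. Including the affine outputs, the program has

$$A+S=O_L(W\kappa^{L-1}),\qquad \Delta=O_L(1).$$

If $\Lambda'\ge2WB$ bounds all variables below some depth, then $2\Lambda'^2$ bounds the variables and coefficient sums at that depth. Hence we may take $\log\Lambda=O_L(\log(2WB))$. The precision required by Proposition 1 is therefore $O_L(N)$.

**Step 3: Form batches.** Merge all products with the same multiplier and the same depth. Instructions of equal depth do not depend on one another, so this gives a valid program of the same depth. It has $R\le\Delta(d+W/\kappa)$ batches. Proposition 1 gives

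$$\mathcal C(F,\epsilon)=O_{L,\gamma}\bigl(dN+WN/\kappa+W\kappa^{L-1}N^\gamma\bigr).$$

Substituting $\kappa=N^{1/L}$ completes the proof. ∎

**Remark 2.** For one hidden layer and $WB\le\epsilon^{-O(1)}$, Theorem 3 is optimal in the worst case up to the factor $N^\gamma$. Indeed, $\Theta(W)$ nonzero outputs need $\Omega(W)$ parameters. Also, by the midpoint second difference, a convex set on which $\|\mathbf x\|^2$ is within $\epsilon$ of an affine function has diameter at most $\sqrt{8\epsilon}$. Counting cells then gives $\mathcal C(\|\mathbf x\|^2,\epsilon)\ge\frac d2(\lambda-1)$.

**Remark 3.** The exponent need not grow with depth if one factor of each product reads only the input. Consider neurons of the form

$$\sigma\bigl((\mathbf w_1^\top\mathbf x+b_1)(\mathbf w_2^\top\mathbf z+b_2)+\mathbf w_3^\top\mathbf z+b_3\bigr),$$

which cover the basic polynomial blocks of [7]. One batch per input and level suffices, with $\Delta=O(L)$ and $\Lambda=(2WB)^{O(L)}$. Proposition 1 gives size $O_\gamma(dLN+WN^\gamma)$ at every depth, where now $N=\lambda+L^2\log(2WB)$.

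### 3.5 Efficiency: Analytic Functions

**Definition 3 (Analytic class).** For $\rho>1$, let $E_\rho$ be the open ellipse with foci $\pm1$ whose semiaxes sum to $\rho$. Let $\mathcal A_\rho$ consist of the functions that are holomorphic and bounded by $1$ on $E_\rho$, and real on $[-1,1]$.

We use two published facts.

- Every $f\in\mathcal A_\rho$ has a Chebyshev expansion $f=\sum_ja_jT_j$ with $|a_j|\le2\rho^{-j}$ [24, Theorem 8.1].
- For $s\ge W$, any $s$ real polynomials of degree at most $D$ in $W$ variables realize at most $(8eDs/W)^W$ sign vectors in $\{-,0,+\}^s$. This is Warren's bound in the form given in [23].

**Theorem 4.** *Fix $\rho>1$. As $\epsilon\to0$, with constants depending only on $\rho$:*

1. *Every $f\in\mathcal A_\rho$ satisfies $\mathcal C(f,\epsilon)=O(\lambda\log\lambda)$. One architecture serves all $f$. Its parameters are bounded by $\epsilon^{-O(1)}$, and each is constant or linear in $f$.*
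2. *The least $W$ such that every $f\in\mathcal A_\rho$ is within $\epsilon$ of a quadratic network of size at most $W$ is $\Theta(\lambda)$.*

*Proof.* **Step 1: Reduce to a polynomial.** Choose $p=4^q=O(\lambda)$, with $q\ge1$, so that $\sum_{j<p}a_jT_j$ is within $\epsilon/2$ of $f$ for all $f\in\mathcal A_\rho$. By the Chebyshev recurrence, the absolute monomial coefficients of $T_j$ sum to at most $3^j$. Hence

$$g(x)=3^{-p}\sum_{j<p}a_jT_j(x)=\sum_{i<p}c_ix^i\quad\text{satisfies}\quad\sum_i|c_i|\le1.$$

It suffices to approximate $g$ within $3^{-p}\epsilon/2=2^{-O(\lambda)}$.

**Step 2: Evaluate it with few batches.** Put $Q=2^q$. Compute $\xi_a=x^{2^a}$ for $a<2q$ by repeated squaring. Batches with multipliers $\xi_0,\dots,\xi_{q-1}$ successively double the list $(1)$ into $(x^i)_{i<Q}$. Affine instructions with $p$ terms in total then give

$$u_j=\sum_{i<Q}c_{i+Qj}x^i,\qquad\text{so that}\qquad g=\sum_{j<Q}u_j\xi_q^{\,j}.$$

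Replacing the $u_j$ by $u_{2j}+\xi_qu_{2j+1}$ takes one batch. It leaves a sum of the same form in $\xi_{q+1}$, with half as many terms. After $q$ such rounds we have $g$.

This program has $A=O(p)$, $R\le4q$, $S=O(\sqrt p)$, $\Delta=O(q)$ and $\Lambda=2$. Proposition 1 with $\gamma=1/2$ gives size

$$O\bigl(p+q\lambda+\sqrt{p\lambda}\bigr)=O(\lambda\log\lambda).$$

Only the $c_i$ depend on $f$, and they are linear in $f$. The remaining parameters are bounded by Theorem 1 and by $3^p=\epsilon^{-O(1)}$. This proves the first claim.

**Step 3: Bound the quadratic cost.** Horner's rule evaluates the truncated expansion exactly with $O(p)$ parameters in a quadratic network.

For the lower bound, reset $p=\lfloor\lambda/(2\log(2\rho))\rfloor$. Consider the polynomials $\sum_{j<p}a_jT_j$ with $a_j\in8\epsilon\mathbb Z$ and $|a_j|\le\sqrt\epsilon$. They belong to $\mathcal A_\rho$, because $|T_j|\le\rho^j$ on $E_\rho$ and $p\rho^p\le\epsilon^{-1/2}$. There are $2^{\Omega(\lambda^2)}$ of them.

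By discrete orthogonality at the zeros $x_1,\dots,x_p$ of $T_p$, any two of these polynomials differ by at least $4\epsilon$ at some $x_i$. Their $\epsilon$-approximants $\Phi$ therefore have distinct sign vectors

$$\bigl(\operatorname{sgn}(\Phi(x_i)-t)\bigr)_{i\le p,\ t\in\epsilon\mathbb Z\cap[-2,2]}.$$

There are $2^{O(W^2)}$ architectures of size at most $W$. Fix one. For each $x_i$, each $t$, and each of the at most $2^W$ activation patterns, the preactivations and $\Phi(x_i)-t$ are polynomials of degree $2^{O(W)}$ in the parameters. The signs of these $2^{O(W+\lambda)}$ polynomials determine the sign vector above.

Warren's bound allows only $2^{O(W(W+\lambda))}$ such vectors over all architectures. Hence $W(W+\lambda)=\Omega(\lambda^2)$, and $W=\Omega(\lambda)$. ∎

**Remark 4.** The first claim gives error $\exp(-cW/\log W)$ with $W$ parameters. Conventional networks are special quadratic networks, up to a constant factor in size. By the second claim, their worst-case error cannot be smaller than $\exp(-CW)$.

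### 3.6 Efficiency: Networks without Skip Connections

A network is *layered* if each layer, including the output layer, reads only the preceding one. Carrying a value across a layer costs $O(1)$ parameters. A network of size $S$ and depth $\Delta\ge1$ thus has a layered version of size $O(S\Delta)$.

**Theorem 5.** *For every $\gamma>0$, layered conventional networks achieve error $\epsilon$ with:*

1. *$O_\gamma((W+dN)N^\gamma)$ parameters, for the one-hidden-layer networks of Theorem 3;*
2. *$O_{\rho,\gamma}(\lambda^{1+\gamma})$ parameters, for every $f\in\mathcal A_\rho$.*

*Proof.* **Step 1: Isolate the deep part.** Split the network of Theorem 1 into two parts. The *front end* reads only the multiplier and produces the digits $X_\alpha$ for the three copies. The *back end* does the rest, and has depth $O(M+\ell)=O(\lambda^\gamma)$.

The recursion (2), together with $r$ accumulators, cuts an integer into $r$ blocks of equal bit length. It uses $O(r)$ parameters per layer, and depth proportional to the bit length. Apply it to $v^{(j)}$, regarding the integer part as having $\ell K$ bits. Then apply it to the $r$ blocks in parallel, and continue for $m$ stages.

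Each stage has layered size $O(r\ell K)$. So the front end has a layered version of depth $O(\lambda)$ and size $O(mrn)=O(\lambda^{1+\gamma})$. It is correct on the good copies, which is all that the median requires.

**Step 2: One hidden layer.** The program of Theorem 3 has bounded depth and $O(d)$ batches, whose multipliers are inputs. Run all front ends first, in parallel, carrying $\mathbf x$ alongside. This costs $O(dN^{1+\gamma})$. The remaining network has size $O(dN+WN^\gamma)$ and depth $O(N^\gamma)$. The total layered size is $O((W+dN)N^{2\gamma})$.

**Step 3: Analytic functions.** Use the program of Theorem 4 with $\gamma\le1/2$. Its multipliers are the $O(\log(2\lambda))$ numbers $\xi_a$. Compute their approximations one after another, carrying those already found. Each squaring has layered size $O(\lambda^{1+\gamma})$ and depth $O(\lambda)$.

Next run their front ends in parallel. The remaining network has size $O(\lambda\log(2\lambda))$ and depth $O(\lambda^\gamma\log(2\lambda))$. The total layered size is $O(\lambda^{1+\gamma}\log^2(2\lambda))$.

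Since $\gamma$ can be taken arbitrarily small, both claims follow. ∎

## 4 Discussion and Conclusion

Table 1 compares our bounds with the cost of replacing products one at a time.

**Table 1.** Size of a conventional network with error $\epsilon$. Here $\lambda=\log(1/\epsilon)$, $N=\log(WB/\epsilon)$, and $\gamma>0$ is arbitrary.

| Target | One product at a time | This paper | Lower bound |
|---|---|---|---|
| $k$ products with a common factor | $O(k\lambda)$ | $O(\lambda+k\lambda^\gamma)$ | $\Omega(\lambda+k)$ |
| Any quadratic network, $\epsilon\to0$ | $O(W\lambda)$ | $O(dL\lambda)$ | $\Omega(d\lambda)$ if nondegenerate |
| One hidden layer | $O(WN)$ | $O(dN+WN^\gamma)$ | $\Omega(d\lambda+W)$, worst case |
| Fixed depth $L$ | $O(WN)$ | $O(dN+WN^{1-1/L+\gamma})$ | $\Omega(d\lambda+W)$, worst case |
| Analytic, one variable | $O(\lambda^2)$, or $O(\lambda^{3/2})$ using [17] | $O(\lambda\log\lambda)$ | $\Omega(\lambda)$ |

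Quadratic neurons do have an intrinsic advantage: a conventional network must spend $\Omega(\log(1/\epsilon))$ parameters on each independent direction of curvature. That advantage does not accumulate neuron by neuron. Once the inputs have been digitized, further products with them are nearly free.

These results concern expressive power in exact real arithmetic, as does the comparison in [1]. The weights in Theorem 1 have only $O(\lambda)$ bits, but the construction relies on cancellation at much finer scales than $\epsilon$. We make no claim about floating-point stability or training.

Three gaps remain. We do not know whether the factor $L$ in Theorem 2 or the factor $\log\lambda$ in Theorem 4 is necessary. We also do not know whether the exponent $1-1/L$ in Theorem 3 can be replaced by zero for $L\ge2$.
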